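# On the Convergence Time of Uniformly Quantized Gossip over Weighted Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study gossip averaging on a connected weighted graph whose $\nu$ agents exchange values rounded to the nearest integer. The step size is $\varepsilon\in(0,1/2]$, and the initial values lie in an interval of length $D\ge2$. Lavaei and Murray placed the worst-case expected time to quantized consensus between $\Phi$ and $\nu(D+2)\Phi/\varepsilon$, where $\Phi$ is the largest mean hitting time of the graph. We improve both bounds. For $D\le\nu/\varepsilon$, the new bounds agree on every graph up to a factor $O(\log\log\nu)$. They agree up to a constant depending only on $a$ if also $\varepsilon\le\nu^{-a}$ for some $a>0$. The upper bound holds for all $D\ge2$ and is always $O(\Phi(\log\nu+\varepsilon^{-1}\log D))$.

## I. INTRODUCTION

Gossip algorithms compute an average through repeated exchanges between random pairs of neighbors. When real numbers can be transmitted, their speed is governed by a spectral gap [1]. Digital links force the agents to round, and the goal becomes quantized consensus [2]. This paper concerns the algorithm of [3], in which agents store real numbers and transmit rounded ones.

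Lavaei and Murray [4] proved that this algorithm converges for every $\varepsilon\in(0,1/2]$; see also the journal version [5]. Theorem 2 in Part II of [4] bounds the worst-case expected convergence time by
$$\Phi\le t_c(\varepsilon)\le \nu(D+2)\Phi/\varepsilon .\tag{1}$$
We know of no bound of smaller order for this algorithm on general graphs.

More is known about related processes. For integer-valued protocols with bounded initial range, the bounds $O(\nu^3\log\nu)$ and $O(\nu|\mathcal E|\operatorname{diam}(\mathcal G)\log\nu)$ are given in [6] and [7]. For load balancing with randomized rounding, Berenbrink et al. [9], improving on Sauerwald and Sun [8], reach discrepancy three in $O(\log(D\nu)/\lambda)$ steps, where $\lambda$ is the spectral gap. That result involves no step size and stops before the steady state. The last stage of our process resembles the dispersion process of Rivera et al. [10], whose duration is at most of order $\log\nu$ hitting times, and the particle-hole model studied in [11].

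For $2\le D\le\nu/\varepsilon$, we prove that
$$c\Big(\Lambda+\frac{\tau(D)}{\varepsilon}\Big)\le t_c(\varepsilon)\le C\Big(\ell\Lambda+\frac{\tau(D)}{\varepsilon}\Big),\qquad \ell=\log\Big(2+\frac{\log\nu}{\log(1/\varepsilon)}\Big).$$
Here $c,C$ are universal, $\tau(D)$ is the mixing time to accuracy $1/D$, and $\Lambda$ is determined by $\varepsilon$ and the principal submatrices of the Laplacian. The gap of order $\nu D/\varepsilon$ in (1) is thus reduced to $\ell$. In particular, $1/\varepsilon$ multiplies a mixing time rather than a hitting time.

Section II sets up the problem. Section III proves the bounds and applies them to special graphs and to the choice of weights. Section IV shows that $\ell$ cannot be omitted, and Section V concludes.

## II. PROBLEM FORMULATION AND PRELIMINARIES

Let $\mathcal G$ be a connected graph on $\{1,\dots,\nu\}$, $\nu\ge2$, with edge set $\mathcal E$ and positive edge probabilities $p_{ij}$ summing to one. Let $q(s)=\lceil s-1/2\rceil$. Throughout, $0<\varepsilon\le1/2$ and $M=1/\varepsilon$. The letters $c,C$ denote positive universal constants that may change between occurrences.

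*Algorithm 1:* At each iteration, draw an edge $(i,j)$ with probability $p_{ij}$ and update simultaneously
$$x_i\leftarrow x_i+\varepsilon(q(x_j)-q(x_i)),\qquad x_j\leftarrow x_j+\varepsilon(q(x_i)-q(x_j)).$$

*Definition 1:* A state is a *consensus* if all $q(x_i)$ coincide, or if all $x_i$ lie in $(\eta-\varepsilon,\eta+\varepsilon]$ for some $\eta\in\mathbb Z+1/2$. This is the steady-state set of [4], and it is invariant. Let $T$ be its entrance time. Define $t_c=t_c(\varepsilon)$ as the supremum of $\mathbb ET$ over initial states in $[x_{\min},x_{\max}]^\nu$, where $D=x_{\max}-x_{\min}\ge2$.

We let each edge ring at rate $p_{ij}$ in continuous time. The total rate is one, so $\mathbb ET$ is unchanged. The *drift* of a function is the generator applied to it.

Let $P$ be the weighted Laplacian, $\lambda$ its smallest positive eigenvalue, and $Z$ its pseudoinverse. Put
$$S_t=e^{-tP},\qquad \Pi=\mathbf 1\mathbf 1^T/\nu,\qquad R=\max_zZ_{zz}.$$
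Since $Z\succeq0$, we have $|Z_{yz}|\le R$. The maximum norm and its induced matrix norm are written $\|\cdot\|$. For a nonempty proper vertex set $A$, let $P_{\sim A}$ be $P$ with the rows and columns in $A$ deleted, and let $\lambda_A$ be its smallest eigenvalue.

For the random walk with generator $-P$, let $\sigma_A$ be the hitting time of $A$ and $H(y,z)=\mathbb E_y\sigma_{\{z\}}$. The quantity in (1) is $\Phi=\max_{y,z} H(y,z)$. With $\pi$ uniform, the following facts are standard [12]:
$$H(y,z)=\nu(Z_{zz}-Z_{yz}),\qquad \nu R\le\Phi\le2\nu R,\tag{2}$$
$$\Pr\nolimits_\pi(\sigma_A>t)\le(1-\pi(A))e^{-\lambda_At},\qquad \lambda_A\ge\lambda\pi(A),\qquad \mathbb E_\pi\sigma_A\le\frac1{\lambda_A}\le\max_y\mathbb E_y\sigma_A.\tag{3}$$

*Definition 2:* Let $\delta(t)=\|S_t-\Pi\|$, $\tau(D)=\min\{t:\delta(t)\le1/D\}$ and $\tau=\tau(2)$. Let $g_z(1)\ge\dots\ge g_z(\nu)$ be the numbers $\max\{\nu Z_{yz},0\}$ in decreasing order, and let $g_z(n)=0$ for $n>\nu$. Define
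$$\Psi=\max_z\sum_{n=1}^{\nu}\frac{g_z(n)}n,\qquad \Lambda=\max_A\frac{\log(|A|/\varepsilon)}{\lambda_A}.$$

Note that $g_z(1)=\nu Z_{zz}$, so $\Phi\le2\Psi$. The function $\delta$ is nonincreasing and submultiplicative, and $e^{-\lambda t}\le\delta(t)\le\sqrt\nu e^{-\lambda t}$. Hence
$$\tau(D^k)\le k\tau(D)\quad(k\in\mathbb N),\qquad \log D\le\lambda\tau(D)\le\log(D\sqrt\nu).\tag{4}$$

The next lemma collects the random walk estimates we need. Part (c) is among Aldous's characterizations of the mixing time [12]. The maximal function in the proof of (b) follows an idea of [13].

**Lemma 1:**

a) If $|A|\ge\nu/2$, then $\mathbb E_y\sigma_A\le4\tau$ and $\Pr_y(\sigma_A>3\tau(D))\le1/D$ for all $y$.

b) If $b\ge4$ and $\|s^{-1}\int_s^{2s}S_u\,du-\Pi\|\le1/b$, then $\tau(b)\le8s$.

c) $\tau/64\le\|Z\|\le3\tau$, and $\nu Z_{yz}\ge-12\tau$ for all $y,z$.

d) $\tau\log\nu\le C\min\{\Psi,\Lambda\}$, $\ \Phi\log M\le2\Lambda$, and $\Psi\le C\ell\Lambda$.

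*Proof:* (a) From any start, the walk is in $A$ at time $\tau$ with probability at least $1/4$. This gives the first claim. At time $\tau(D)$ its law is within $1/(2D)$ of $\pi$ in total variation. By (3) and (4), $\Pr_\pi(\sigma_A>2\tau(D))\le1/(2D)$.

(b) Testing on an eigenvector gives $e^{-2\lambda s}\le1/b$, so $2\lambda s>1$. For $\|f\|\le1$, define entrywise
$$F=\sup_{u\ge2s}|(S_u-\Pi)f|\le\int_{2s}^\infty|PS_uf|\,du.$$
For $u\ge2s$, the spectral norm of $PS_u$ is $\lambda e^{-\lambda u}$. Thus $F$ has mean at most $1/b$. Also $0\le F\le2$. Applying the hypothesis to $F-\mathbf 1$ gives
$$|(S_{4s}-\Pi)f|\le\frac1s\int_s^{2s}S_uF\,du\le\frac2b.$$
Therefore $\delta(8s)\le4/b^2\le1/b$.

(c) We have $\|Z\|\le\int_0^\infty\delta\le3\tau$. Since $\int_s^{2s}(S_u-\Pi)du=Z(S_s-S_{2s})$, part (b) applies with $b=4$ and $s=8\|Z\|$. Finally, Cauchy–Schwarz gives
$$\nu S_{2t}(y,z)\ge\Big(\sum_w\min\{S_t(y,w),S_t(z,w)\}\Big)^2\ge1-2\delta(t).$$
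Integration yields $-\nu Z_{yz}\le4\int_0^\infty\delta\le12\tau$.

(d) Suppose $g_z(n)>0$, and let $A$ index the $n$ largest entries of column $z$ of $Z$. The inequality $\mathbb E_\pi\sigma_{\{z\}}\le\mathbb E_\pi\sigma_A+\max_{y\in A}H(y,z)$, with (2) and (3), gives
$$g_z(n)\le1/\lambda_A\le\Lambda/\log(nM).$$
Taking $n=1$ proves the second claim. Summing with weights $1/n$ proves the third.

The columns of $Z$ sum to zero, so $\|Z\|=(2/\nu)\max_z\sum_ng_z(n)$. This is at most $C\Lambda/\log\nu$ by the last display, and at most $2\Psi/\log\nu$ by Chebyshev's sum inequality. Now use (c). ∎

## III. CONVERGENCE TIME

The upper bound is proved first for states with two adjacent quantized values, and then for states with a bounded range. A general state is then shown to reach a bounded range quickly. The lower bound comes last.

*Definition 3:* The *level* of vertex $i$ is $q_i=q(x_i)$, and the *span* of a state is $\max_iq_i-\min_iq_i$. Relative to a threshold $\eta\in\mathbb Z+1/2$, the *height* of $i$ is $h_i=\lceil(x_i-\eta)/\varepsilon\rceil$. The vertex carries $h_i^+$ *particles*. It is a *pile* if $h_i\ge2$, and a *hole* of depth $h_i^-$ if $h_i\le-1$.

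Unless a threshold is specified, we translate by an integer so that $\eta=1/2$. An update then reads
$$h_i\leftarrow h_i-q_i+q_j.$$
The value $x_i$ stays in the lattice $x_i(0)+\varepsilon\mathbb Z$. Each level contains $\lfloor M\rfloor$ or $\lceil M\rceil$ points of this lattice, hence at least two. A state with levels in $\{0,1\}$ is a consensus exactly when $h\le0$, $h\ge1$, or $h\in\{0,1\}^\nu$.

Lowering all values by a small enough constant changes no level or height in a given bounded range, and it removes ties. We may therefore apply our statements to the reflected state $-x$. Reflection replaces $h$ by $1-h$.

**Lemma 2:** The following hold for every sequence of edges.

a) If $x\le x'$ lie on the same lattices, their order is preserved.

b) The highest level never rises and the lowest never falls. The number of particles and the total depth of the holes never increase, and they decrease by equal amounts.

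c) If all levels are at most 1, no $(h_i-1)^+$ increases. If all levels are at least 0, no $h_i^-$ increases.

d) Suppose all levels are at most 1 and every vertex is a hole at some moment of a time interval. Then the final number of particles is at most $\nu$ and at most half the initial number.

*Proof:* Both $q_i$ and $h_i-q_i$ are nondecreasing in $h_i$, which proves (a).

A state on a single level is fixed, so comparison with such states controls the extreme levels. An update of $h^+$ is nonnegative, has the same sum as $h^+$, and dominates the update of $h$. Together with conservation of $\sum_ih_i$, this proves (b).

For (c), a vertex on the top level cannot gain, while $h_i\le0$ implies $h_i-q_i+q_j\le1$. The second claim follows by reflection.

For (d), a hole satisfies $h_i-q_i\le-1$. So when it ceases to be a hole, its partner is on level 1, its own new height is zero, and the number of particles drops. Different vertices correspond to different such updates. By (c), every vertex ends with at most one particle. Each remaining particle is therefore matched with a distinct lost one. ∎

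The vector $U(t)=\int_0^tq(x(s))ds$ plays the role of the odometer of sandpile theory [14]. Compensating the jumps gives $h(t)=h(0)-PU(t)+N(t)$, where $N$ is a martingale orthogonal to $\mathbf 1$. With $\xi=ZN$,
$$h(t)=h(0)-P(U(t)-\xi(t)).\tag{5}$$
Part (b) below is the computation behind Liggett's comparison of exclusion with independent particles [15].

**Lemma 3:**

a) Suppose the levels lie in $[0,K]$, where $K\ge1$, and let $0<\theta\le1$. With probability at least $0.99$,
$$\|\xi(t)\|\le\theta\|U(t)\|+\omega\quad\text{for all }t,\qquad \omega=2KR\theta^{-1}\log(200\nu).$$
This remains true if heights are also lowered at fixed times, with levels kept nonnegative and the removed amounts subtracted in (5).

b) Suppose the levels lie in $\{0,1\}$ and $h\le1$. For a positive vector $\phi$, the drift of $G_\phi=\prod_y\phi_y^{h_y}$ is at most $-G_\phi\sum_{i:h_i=1}(P\phi)_i/\phi_i$.

*Proof:* (a) The jumps of $\xi_z$ have size at most $2KR$. Since $(q_i-q_j)^2\le K(q_i+q_j)$, its predictable quadratic variation satisfies
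$$\langle\xi_z\rangle_t\le2K\|U(t)\|\sum_{(i,j)\in\mathcal E}p_{ij}(Z_{zi}-Z_{zj})^2\le2KR\|U(t)\|.$$
Put $\alpha=\theta/(2KR)$. As $e^u-1-u\le u^2$ for $|u|\le1$, the processes $\exp(\pm\alpha\xi_z-\alpha^2\langle\xi_z\rangle)$ are supermartingales. Each ever exceeds $200\nu$ with probability at most $1/(200\nu)$. A union bound over the $2\nu$ processes proves the claim.

(b) The drift is $G_\phi\sum p_{ij}(\phi_j/\phi_i-1)$, summed over ordered pairs with $h_i=1$ and $h_j\le0$. Including the pairs with $h_i=h_j=1$ can only increase the sum, because $\phi_j/\phi_i+\phi_i/\phi_j\ge2$. ∎

**Proposition 1:** Let $T_2$ be the supremum of $\mathbb ET$ over states of span at most one. Then
$$T_2\le C(\Psi+\Phi\log M+M\tau).$$

*Proof:* Take the levels to be 0 and 1.

*Step 1: Removing the piles or the holes.* If $i$ is a pile and $j$ a hole at time $t$, they have been so since time zero, by Lemma 2(c). Hence $U_i(t)-U_j(t)=t$. Use (5), Lemma 1(c), and Lemma 3(a) with $\theta=1/4$. With probability at least $0.99$, such a pair can exist only if
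$$t\le2\|Z\|\,\|h(0)-h(t)\|+2\|\xi(t)\|\le CM\tau+t/2+C\Phi.$$
By repeated trials, all piles or all holes disappear in expected time $C(M\tau+\Phi)$.

By reflection, assume there is no pile, so $h\le1$. Make $\sum_ih_i$ zero by raising holes or by deleting particles. When this modified process reaches $h=0$, Lemma 2 shows that the original satisfies $h\le0$ or $h\in\{0,1\}^\nu$. It thus suffices to treat $h\le1$, $\sum_ih_i=0$, $h\ne0$. Particles now disappear one at a time, and $T$ is the almost surely finite hitting time of $0$.

*Step 2: The last hole.* Let $k(t)$ be the number of particles and $z_*$ the last hole to be filled. Suppose $k(0)\le m$, and put
$$I=\int_0^Tk(t)dt,\qquad F_z=\sum_yh_y(0)H(y,z),\qquad \alpha=\frac1{\Phi\sqrt m}.$$
For an initial hole $z$, let $\phi=1+\alpha H(\cdot,z)$. Then $1\le\phi\le2$, and $P\phi=\alpha$ off $z$. By Lemma 3(b), $G_\phi\exp(\frac\alpha2\int_0^tk)$ is a supermartingale until $z$ is filled.

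On the event $z_*=z$, its terminal value is $e^{\alpha I/2}$. Its initial value is at most $e^{\alpha F_z+1/2}$, because $u-u^2/2\le\log(1+u)\le u$ for $u\ge0$ and the total depth is at most $m$. Summing over the at most $m$ holes gives
$$\mathbb E\exp(\alpha I/2-\alpha F_{z_*})\le me^{1/2}.$$
By Jensen's inequality,
$$\mathbb EI\le2\mathbb EF_{z_*}+\Phi\sqrt m\,(1+2\log m).\tag{6}$$
By (2), $F_z=-\nu\sum_yh_y(0)Z_{yz}$. Every hole has depth less than $M$, so Lemma 1(c) gives
$$F_z\le\sum_{n=1}^mg_z(\lceil n/M\rceil)+12\tau m.\tag{7}$$

*Step 3: Summing over scales.* We split according to the number of particles, as in [10]. For $0\le j\le\lceil\log_2\nu\rceil$, let $I_j$ be the integral of $k$ from the first time that $k\le2^j$ until $T$. Then $T\le\sum_j2^{1-j}I_j$.

Apply (6) and (7) at these stopping times with $m=2^j$. The vertex $z_*$ is the same for every $j$, so we may sum over $j$ before maximizing over $z$. This gives
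$$\mathbb ET\le C\max_z\sum_{n\ge1}\frac{g_z(\lceil n/M\rceil)}n+C\tau\log\nu+C\Phi.$$
The terms with $n\le M$ sum to at most $\Phi(1+\log M)$, and the others to at most $C\Psi$. Lemma 1(d) finishes the proof. ∎

**Lemma 4:** From a state of span $L\ge1$, we have $\mathbb ET\le6LT_2$.

*Proof:* Let the extreme levels be $a$ and $b\ge a+2$. Let $m^+$ count the particles at threshold $b-1/2$, and let $m^-$ be the corresponding count for $-x$. Then $m^++m^-\le\nu\lceil M\rceil$.

Form an upper comparison state by raising every vertex below level $b-1$ to the lowest lattice point of that level. Let $d^+$ be the total depth of its holes. This state has span at most one, and at consensus it has $\max\{m^+-d^+,0\}$ particles. By Lemma 2(a), the true state then has no more. Define a lower comparison state and $d^-$ by reflection. Running both to consensus is one *round*, of expected length at most $2T_2$.

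Every vertex contributes at least $\lfloor M\rfloor-1$ to $d^++d^-$. This is clear if its level is at most $b-2$ or at least $a+2$. Otherwise it lies on level $a+1=b-1$, and it contributes its lattice distances to both ends of that level.

Since $3(\lfloor M\rfloor-1)\ge\lceil M\rceil$, an extreme level is empty after three rounds. Induction on the span completes the proof. ∎

Rounding allows many updates that dissipate no energy. The next lemma overcomes this by combining two Lyapunov functions. Write $\bar x$ for the conserved average.

**Lemma 5:** If the initial span is at most $D+1$, then $\mathbb E\sum_i(x_i(t)-\bar x)^2\le C\nu$ for all $t\ge CM\tau(D)$.

*Proof:* Translate so that $q(\bar x)=0$, and put $y=x-\bar x\mathbf 1$. On the lattice of vertex $i$, define $\Gamma_i$ to vanish on level 0 and to satisfy $\Gamma_i(s)-\Gamma_i(s-\varepsilon)=\varepsilon q(s)$. Then $\Gamma_i\ge0$ and $|\Gamma_i(s)-s^2/2|\le C(1+|s|)$. Let $\Gamma=\sum_i\Gamma_i(x_i)$.

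An update with $d=q_i-q_j\ge0$ changes $\Gamma$ by
$$-\varepsilon\sum_{n=0}^{d-1}\big[q(x_i-n\varepsilon)-q(x_j+(n+1)\varepsilon)\big]\le-\frac\varepsilon2d(d-1).\tag{8}$$
Indeed, since $\varepsilon\le1/2$, the bracket is at least $d-\lceil n/2\rceil-\lceil(n+1)/2\rceil=d-n-1$.

Let $d_{ij}=|q_i-q_j|$ and $r_{ij}=Z_{ii}+Z_{jj}-2Z_{ij}\le2/\lambda$. The drift of $y^TZy$ is
$$-2\varepsilon y^Tq+\varepsilon^2\sum_{\mathcal E}p_{ij}r_{ij}d_{ij}^2.$$
Use $d^2\le1+2d(d-1)$ and Foster's identity $\sum_{\mathcal E}p_{ij}r_{ij}=\operatorname{tr}(PZ)=\nu-1$. By (8), the drift of $W=y^TZy+4\Gamma/\lambda$ is at most
$$-2\varepsilon y^Tq+\varepsilon^2\nu\le-\varepsilon|y|_2^2+\varepsilon\nu,$$
where the last step uses $\|q-x\|\le1/2$.

Moreover, $\lambda W\le C(|y|_2^2+\nu)$ and $|y|_2^2\le C(\lambda W+\nu)$. Gronwall's inequality gives
$$\mathbb E|y(t)|_2^2\le C\nu(D^2e^{-c\varepsilon\lambda t}+1).$$
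Now apply (4). ∎

As in [8] and [9], the next task is to pass from a small total excess to a small maximum. We do so by bounding the part of the odometer that remains to be accumulated.

**Proposition 2:** Suppose the initial span is at most $D+1$. After time $C(M\tau(D)+\tau\log\nu+\Phi)$, the span is at most $C$ with probability at least $1/4$.

*Proof:* By Lemma 5, after time $CM\tau(D)$ we have $\sum_i(x_i-\bar x)^2\le C_1\nu$ with probability at least $1/2$. Restart time at such a state. By reflection, it suffices to obtain $\max_iq_i\le\bar x+C$ with probability at least $3/4$.

*Step 1: Permanent holes.* Designate $\lceil\bar x+C_2\rceil$ as level 0, where $C_2$ is a large constant. Raise every lower vertex to the lowest lattice point of level 0. By Lemma 2(a), it suffices to bring all levels of this new process to at most 1.

At most $C_1\nu/(C_2-1/2)^2$ vertices were not raised, and there are at most $C_1M\nu/C_2$ particles. Choose $C_2$ so that these numbers are at most $\nu/4$ and $M\nu/12$. Every raised vertex is a hole of depth at least $\lfloor M\rfloor-1\ge M/3$. By Lemma 2(b) and (c), at most $\nu/4$ of them are ever filled. The random set $A$ of holes that are never filled therefore has $|A|\ge\nu/2$.

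All levels lie in $[0,K]$ for an integer $K$ with $2\le K\le C\min\{D,\sqrt\nu\}$. By Lemma 4 the process reaches consensus almost surely. It is then frozen on level 0, with $h=0$ off $A$. Define
$$V(t)=U(\infty)-U(t),\qquad v(t)=\|V(t)\|,\qquad \zeta(t)=\xi(\infty)-\xi(t).$$
The vector $V$ is nonnegative and nonincreasing in time. By (5),
$$V(t)=0\ \text{ on }A,\qquad P(V(t)-\zeta(t))=h(t)\ \text{ off }A.\tag{9}$$

Take $\theta=\nu^{-1/10}/32$ and the corresponding $\omega$ in Lemma 3(a). By (2) and the bound on $K$,
$$\theta\log^2\nu\le C,\qquad \omega\log^2\nu\le C\Phi.\tag{10}$$
Applied from a fixed time $t$, that lemma gives
$$\sup_{u\ge t}\|\zeta(u)\|\le\beta(t):=2\theta v(t)+2\omega.$$
We apply it at the 21 deterministic starting times of the stages below, and once to an auxiliary process. All 22 events hold with probability greater than $3/4$. The rest of the argument is pathwise on their intersection, so the randomness of $A$ causes no difficulty.

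By the maximum principle and Lemma 1(a), for $a\ge0$,
$$Pf\le a\text{ off }A\ \text{ and }\ f\le b\text{ on }A\quad\Longrightarrow\quad f\le b+4a\tau.\tag{11}$$
Since $h\le2Mq\le2MK$, equations (9) and (11) give $v(0)\le8KM\tau+2\beta(0)$. Hence $v(0)\le C(KM\tau+\omega)$.

*Step 2: Contraction.* Fix a starting time $t$. Put $s=6M\tau(D)$, $\beta=\beta(t)$, and
$$Y(u)=\frac1s\int_u^{u+s}(V-\zeta).$$
We have $\dot V=-q\le-h/(2M)$. By (9), for almost every $u\ge t$,
$$\dot Y\le-\frac1{2M}PY+\frac{2\beta}s\quad\text{off }A.$$
Also $Y\le\beta$ on $A$, and $Y(t)\le v(t)+\beta$. Comparison with the heat equation killed on $A$ yields
$$Y_y(t+s)\le v(t)\Pr\nolimits_y(\sigma_A>3\tau(D))+3\beta.$$
Monotonicity of $V$ gives $V(t+2s)\le Y(t+s)+\beta$. By Lemma 1(a),
$$v(t+2s)\le(1/D+8\theta)v(t)+8\omega.$$
The factor $1/D+8\theta$ is at most $\min\{3/4,CK^{-1/5}\}$. Ten such stages therefore replace a bound $w$ on $v$ by $CK^{-2}w+32\omega$. After the first ten stages, at a time $t_0$,
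$$v(t_0)\le w_1:=C(M\tau/K+\omega).$$

*Step 3: Removing the factor $M$.* At time $t_0$, start an auxiliary copy $\tilde h$ of $h$ with the same clocks. For $k=K,\dots,1$, run it for time $2w_1/k$ and then lower each vertex on level $k$ by one lattice step. Throughout, $\tilde h\le h$.

Since $\int_{t_0}^\infty\tilde q_i\le w_1$, every vertex is below level $k$ at some moment of the $k$th interval. Inductively, $k$ bounds all levels during that interval. By Lemma 2(c) at threshold $k-1/2$, the lowering then empties level $k$.

At the final time $t_1$, we thus have $\tilde h\le0$. The vector $e$ of removed amounts satisfies $0\le e\le K$. Let $\tilde U,\tilde\xi$ be the auxiliary quantities accumulated on $[t_0,t_1]$, and put
$$f=V(t_0)-\zeta(t_0)-\tilde U+\tilde\xi.$$
By (5) and (9), $Pf=\tilde h(t_1)+e\le K$ off $A$. On $A$, we have $f\le\|\zeta(t_0)\|+\|\tilde\xi\|$. Moreover, $V(t_1)\le V(t_0)-\tilde U$. So (11) and Lemma 3(a) give
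$$v(t_1)\le4K\tau+C(\theta w_1+\omega).$$
Ten further stages of Step 2 yield
$$v\le w_2:=C(\tau/K+\theta M\tau+\omega).$$

*Step 4: Emptying the upper levels.* For $k=K,\dots,2$, run $h$ for $\lceil\log_2\nu\rceil+2$ intervals of length $2w_2/(k-1)$. In each interval, every vertex visits a level at most $k-2$, since otherwise its odometer would grow by more than $w_2$. It is then a hole at threshold $k-1/2$. By Lemma 2(d), these intervals empty level $k$.

All levels are now at most 1. The total time is at most
$$C\big(M\tau(D)+w_1\log K+w_2\log K\log\nu\big).$$
By (10) and $\log K\le\min\{K,C\log\nu\}$, this is at most $C(M\tau(D)+\tau\log\nu+\Phi)$. ∎

**Proposition 3:** With $D_*=\min\{D,\nu/\varepsilon\}$, we have $t_c\ge c(\Lambda+M\tau(D_*))$.

*Proof:* Since $D\ge2$, the initial interval contains $[\eta-1/2,\eta+1/2]$ for some threshold $\eta$. Let $B=\lfloor M/2\rfloor\ge M/4$. Every integer vector $h$ with $\|h\|\le B$ gives an admissible state $\eta\mathbf 1+\varepsilon h$ of span at most one. A single particle and a single hole of depth one give $t_c\ge\Phi\ge\nu R$, as in [4].

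*Step 1: The term $M\tau$.* Fix $z$. Put height $B$ at the vertices of the $\lfloor\nu/2\rfloor$ largest entries of column $z$ of $Z$, height $-B$ at those of the $\lfloor\nu/2\rfloor$ smallest, and zero at any remaining vertex.

The heights sum to zero, so $h(T)=0$. Optional stopping in (5) gives $h(0)=P\,\mathbb EU(T)$. Since $0\le U(T)\le T$,
$$\mathbb ET\ge(Zh(0))_z=B\sum_y|Z_{yz}-\mu|\ge\frac B2\sum_y|Z_{yz}|.$$
Here $\mu$ is a median of the column, and the last step uses that the column has mean zero. Thus
$$t_c\ge M\|Z\|/8\ge cM\max\{\tau,R\}.\tag{12}$$

*Step 2: The term $\Lambda$.* Fix $A$ and put $m=\min\{\nu,B|A|\}$. Let $\psi\ge0$ be an eigenvector of $P_{\sim A}$ for $\lambda_A$, extended by zero on $A$, with maximum 1 and mean $\bar\psi$. Cauchy–Schwarz gives $(\psi_i-\psi_j)^2\le r_{ij}\,\psi^TP\psi$, and $r_{ij}\le4R$. Therefore
$$1/\lambda_A\le4\nu R\bar\psi.\tag{13}$$

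We claim that $(\log m)/\lambda_A\le4t_c$. If $\bar\psi\le m^{-1/2}$, this follows from (13). Otherwise, put holes of depth $B$ on $A$. Among the $m$ vertices with the largest $\psi$, put one particle on each that lies outside $A$, and set the other heights to zero. The occupied set $O$ satisfies $\sum_{y\in O}\psi_y\ge\sqrt m$. Since $\sum_ih_i\le0$, consensus requires every particle to disappear.

Fix $t$ and let $\phi_y(s)=\Pr_y(\sigma_A\le t-s)$. Off $A$, we have $\dot\phi=P\phi$. On $A$, we have $\phi=1$ and $P\phi\ge0$. By Lemma 3(b), $G_{\phi(s)}$ is a supermartingale, and it equals one when no particle remains. Since $\Pr_y(\sigma_A>t)\ge e^{-\lambda_At}\psi_y$,
$$\Pr(T\le t)\le\prod_{y\in O}\Pr\nolimits_y(\sigma_A\le t)\le\exp(-\sqrt m\,e^{-\lambda_At}).$$
Taking $t=(\log m)/(2\lambda_A)$ proves the claim.

Finally, $\log(|A|M)\le\log4+2\log m+M/\nu$. The claim, (12) and (13) give $\Lambda\le Ct_c$.

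*Step 3: The dependence on $D$.* Start from $x_{\min}\mathbf 1+Df$ with $f\in[0,1]^\nu$. Put $t=2t_c$ and $r=q(x)-x$. Solving $dx=-\varepsilon P(x+r)du+\varepsilon\,dN$ and integrating gives
$$\int_t^{2t}x(s)ds=\int_t^{2t}S_{\varepsilon s}x(0)ds-\int_0^{2t}J_uPr(u)du+\int_0^{2t}J_u\,dN(u),$$
where $J_u=\varepsilon\int_{\max\{t,u\}}^{2t}S_{\varepsilon(s-u)}ds$.

We have $J_uP=S_{\varepsilon(t-u)^+}-S_{\varepsilon(2t-u)}$. Hence $\|J_uP\|\le2$ and $J_uPJ_u\preceq Z$. The rounding term thus has norm at most $2t$. Each coordinate of the martingale term has variance at most $2t(D+1)^2R$.

Fix a coordinate. With probability at least $3/4$, its martingale term is within two standard deviations of zero. With probability at least $1/2$, we have $T\le t$, and then $\|x(s)-\bar x\mathbf 1\|\le1$ for $s\ge t$. These events intersect. Since $f$ and the coordinate are arbitrary,
$$\Big\|\frac1t\int_t^{2t}S_{\varepsilon s}ds-\Pi\Big\|\le\frac CD+C\sqrt{R/t}\le CD_*^{-1/4}.$$
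The last step uses $t\ge cR\max\{\nu,M\}$.

If $D_*$ exceeds a universal constant, Lemma 1(b) applies with $b=D_*^{1/8}$, and (4) gives $\tau(D_*)\le64\varepsilon t$. Otherwise $\tau(D_*)\le C\tau$, and (12) suffices. ∎

**Theorem 1:** There are universal constants $c,C,C'>0$ with the following property. For every connected weighted graph, every $\varepsilon\in(0,1/2]$ and every $D\ge2$,
$$c\Big(\Lambda+\frac{\tau(D_*)}\varepsilon\Big)\le t_c(\varepsilon)\le C\Big(\Psi+\Phi\log\frac1\varepsilon+\frac{\tau(D)}\varepsilon\Big)\le C'\Big(\ell\Lambda+\frac{\tau(D)}\varepsilon\Big),$$
where $D_*=\min\{D,\nu/\varepsilon\}$ and $\ell=\log(2+\log\nu/\log(1/\varepsilon))$.

*Proof:* The lower bound is Proposition 3. For the upper bound, the span starts at most $D+1$ and never increases. Proposition 2 can therefore be repeated until it succeeds, which takes at most four trials in expectation. Lemma 4 and Proposition 1 bound the remaining time. Lemma 1(d) absorbs the term $\tau\log\nu$ and gives the last inequality. ∎

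*Remark 1:* If $D\le(\nu/\varepsilon)^k$ with $k\in\mathbb N$, then (4) allows $D_*$ to be replaced by $D$ at the cost of a factor $k$. Some restriction on $D$ is necessary. For $\nu=2$ and $\varepsilon=1/2$, one update gives $|x_1-x_2|<1$, so $t_c$ stays bounded as $D\to\infty$.

**Corollary 1:** Under the assumptions of Theorem 1,
$$t_c(\varepsilon)\le C\Phi\Big(\log\nu+\frac{\log D}\varepsilon\Big).$$

*Proof:* We have $\Psi\le\Phi(1+\log\nu)$ and $\tau\le64\|Z\|\le64\nu R\le64\Phi$. By (4), $\tau(D)\le C\tau\log D$. ∎

### A. Special graphs

For equal weights, the bounds of [4] place $t_c$ between the orders $\nu^2$ and $\nu^3D/\varepsilon$ on the complete graph, and between $\nu^3$ and $\nu^4D/\varepsilon$ on the path.

**Corollary 2:** For equal weights and $2\le D\le\nu/\varepsilon$,
$$t_c=\Theta\Big(\nu^2\log\frac1\varepsilon+\frac{\nu\log D}\varepsilon\Big)\quad\text{on the complete graph},$$
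$$t_c=\Theta\Big(\nu^3\log\nu+\frac{\nu^3\log D}\varepsilon\Big)\quad\text{on the path}.$$

*Proof:* On the complete graph, $\lambda=2/(\nu-1)$ and $Z=(I-\Pi)/\lambda$. So $\Psi$ and $\Phi$ have order $\nu^2$. Also $\delta(t)=2(1-1/\nu)e^{-\lambda t}$, so $\tau(D)$ has order $\nu\log D$. Apply Theorem 1 and Lemma 1(d).

On the path, $\Phi=\nu(\nu-1)^2/2$ and $\lambda=2(1-\cos(\pi/\nu))/(\nu-1)$. Corollary 1 gives the upper bound. The lower bound follows from Theorem 1, (4) and $\Lambda\ge c\tau\log\nu$. ∎

In particular, the path attains the bound of Corollary 1 in this range of $D$.

### B. Optimal edge weights

The program in [4] chooses the weights to maximize $\min_z\lambda_{\{z\}}$. Theorem 1 suggests adding a spectral gap term.

*Problem 1:* Over edge probabilities and $\mu_1,\mu_2>0$, minimize
$$\frac{\log(1/\varepsilon)}{\mu_1}+\frac{\log D}{\varepsilon\mu_2}$$
subject to $P_{\sim\{z\}}\succeq\mu_1I$ for all $z$, and $P\succeq\mu_2(I-\Pi)$. Edges given probability zero are deleted. This problem is convex.

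**Corollary 3:** Let $a>0$, $\varepsilon\le\min\{1/2,\nu^{-a}\}$ and $\max\{2,\nu^a\}\le D\le\nu/\varepsilon$. A solution of Problem 1 minimizes $t_c$ up to a factor depending only on $a$.

*Proof:* For every feasible choice of weights, (2) and (3) give $\Phi/2\le\max_z1/\lambda_{\{z\}}\le\Phi$. With constants depending on $a$, we have $\Psi=O(\Phi\log M)$, and (4) gives $\tau(D)=\Theta(\log D/\lambda)$. By Theorem 1 and Lemma 1(d), $t_c$ is comparable to the objective at the best $\mu_1,\mu_2$. ∎

## IV. EXAMPLE

We show that $\ell$ cannot be replaced by a constant in Theorem 1. Take $\varepsilon=1/2$, $D=2$, $\nu$ large, and $m=\lfloor\nu^{1/6}\rfloor$. Give the path the rates
$$p_{i,i+1}=i\log^2(2i)\quad(i\le m),\qquad p_{i,i+1}=\nu^3\quad(i>m).$$
Normalizing the rates would rescale all times equally, so we omit it.

On a path, $H(i+1,i)=(\nu-i)/p_{i,i+1}$ and $H(i,i+1)=i/p_{i,i+1}$. Hence $\max_yH(y,j)\le C\nu/\log(2j)$. Every set $A$ contains a vertex $j\ge|A|$, so (3) and Lemma 1(d) give $\Lambda+\tau\le C\nu$. Corollary 1 gives $t_c\le C\nu\log\nu$.

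Place holes of depth one on $\{1,\dots,m\}$, and $m$ particles on a uniformly random subset of the other vertices. The holes are filled in the order $m,m-1,\dots,1$. Attach to each particle a marker that crosses every ringing edge incident to its position and keeps moving after the particle disappears. The markers form a stationary exclusion process conditioned on an initial event of probability $1-o(1)$.

Two markers can enter $\{1,\dots,m\}$ together only if edge $(m,m+1)$ rings while two markers lie in $\{1,\dots,m+1\}$. The expected number of such rings before time $\nu\log^2\nu$ is at most
$$C\,\nu\log^2\nu\cdot m\log^2(2m)\cdot m^4/\nu^2=o(1).$$
Also $T\le\nu\log^2\nu$ with probability $1-o(1)$. Thus, with probability at least $1/2$, every absorption leaves all surviving particles to the right of $m$.

Consider such a state with $k$ particles. The sum of $H(y,k)$ over their positions $y$ has drift $-k$ until the next absorption. By optional stopping, the expected wait is at least
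$$\frac{kH(m+1,k)-(k-1)H(\nu,k)}k\ge\frac{H(m+1,k)}{2k},$$
because $H(\nu,m+1)\le1/\nu$ and $H(m+1,k)\ge2$. For $k\le\sqrt m$, we have $H(m+1,k)\ge c\nu/\log(2k)$. Therefore
$$t_c\ge c\nu\sum_{k\le\sqrt m}\frac1{k\log(2k)}\ge c\nu\log\log\nu\ge c\,\ell(\Lambda+\tau).$$
This family attains the last expression in Theorem 1 up to a constant, while the complete graph attains the first.

## V. CONCLUSIONS

For the uniform quantizer, $\varepsilon\le1/2$ and $2\le D\le\nu/\varepsilon$, the worst-case expected convergence time on every connected weighted graph is $\Lambda+\tau(D)/\varepsilon$ up to a factor $O(\log\log\nu)$. In this range its order is determined exactly on equally weighted complete graphs and paths, and on all graphs when $\varepsilon$ is polynomially small in $\nu$.

Two questions remain open. One is to find an explicit graph parameter that gives $t_c$ within a constant for every step size; Section IV shows that $\Lambda$ does not. The other is to obtain a matching lower bound when $D$ is superpolynomial in $\nu/\varepsilon$.
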